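# On the Identifiability of Mixture Models from Grouped Samples with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $m$ arbitrary probability measures is identifiable from groups of $2m-1$ observations, provided that all observations in a group come from one component. We ask what happens when up to $t$ observations in every group do not. The positions and the distribution of these outliers are unknown and may depend on the component. We show that exact identification remains possible, and that the group size it requires is $2m(t+1)-1$. More generally, if every $k$ of the components are linearly independent, the required size is exactly
$$\max\left\{4t+3,\ \left\lceil \frac{2m(t+1)-1}{k-1}\right\rceil\right\}.$$
No independence is assumed of competing mixtures. The proof gives a sharp Kruskal-type uniqueness theorem for generalized additive decompositions of symmetric tensors. We also show that observations misfiled from other components cost as much as arbitrary outliers, up to four observations per group.

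## 1. Introduction

A finite mixture model consists of probability measures $\mu_1,\dots,\mu_m$ and weights $w_1,\dots,w_m$. In the grouped sample setting, a component is selected at random and then sampled $n$ times. Vandermeulen and Scott (2015) proved that the law of such a group identifies the mixture when $n\ge 2m-1$, whatever the components are, and that no smaller $n$ has this property.

Their theorem assumes nothing about the components, but it assumes that the grouping is perfect. In this paper every group may contain up to $t$ observations that do not belong to it. We determine exactly how large the groups must then be, as a function of $m$, $t$, and the degree of linear independence of the components.

### 1.1 Where Impure Groups Arise

Groups are often assembled by an imperfect procedure. Record linkage may attach one patient's measurement to another patient. A document on a single topic may contain a few unrelated words. Such errors can affect every group, so one cannot rely on most groups being clean. They can also depend on the component, since some classes are more easily confused than others. We therefore treat the outlier mechanism of each component as an unknown nuisance parameter.

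### 1.2 How Many Observations Does an Outlier Cost?

An error-correcting code pays two extra symbols for each error, so one might expect groups of size $2m-1+2t$ to suffice. They do not. Let $\mu_\theta$ be a coin with bias $\theta$, and consider two ways of producing six shuffled flips.

- With probability $243/259$, flip $\mu_{1/3}$ five times and $\mu_1$ once. Otherwise flip $\mu_0$ five times and $\mu_{1/2}$ once.
- With probability $256/259$, flip $\mu_{1/2}$ five times and $\mu_0$ once. Otherwise flip $\mu_1$ five times and $\mu_{1/3}$ once.

Each is a mixture of two coins with one outlier per group, and the two mixtures share no component. The laws agree because
$$(2a+b)^5b+8a^5(a+b)=8(a+b)^5a+b^5(2a+b).$$

We show that each outlier costs $2m$ observations in general. For linearly independent components it costs four, however many components there are.

## 2. Related Work

For clean groups, the bound $2m-1$ goes back to work on binomial mixtures (Teicher, 1963; Blischke, 1964). Rabani et al. (2014) treat discrete domains, and Vandermeulen and Scott (2015) treat arbitrary sample spaces. Three observations suffice for linearly independent components (Allman et al., 2009; Vandermeulen and Scott, 2019).

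The closest result to ours is that of Vandermeulen and Saitenmacher (2022). Building on Kruskal (1977) and Sidiropoulos and Bro (2000), they show that $(k-1)n\ge 2m-1$ is the sharp condition when every $k$ components are independent. This is the case $t=0$ of our theorems. Kruskal's theorem and its generalization by Lovitz and Petrov (2023) concern sums of product tensors. With outliers, the term belonging to a component is no longer a product tensor.

Work on robust estimation, such as Qiao and Valiant (2018) for batches and Dmitriev et al. (2024) for mixtures, corrupts a fraction of the batches or data points and seeks approximate recovery. Here every group may be corrupted and recovery is exact.

The laws we study correspond to sums $\sum_i x_i^{n-t}G_i$, with $x_i$ linear and $G_i$ of degree $t$. These are called generalized additive decompositions (Iarrobino and Kanev, 1999). By the duality of Emsalem and Iarrobino (1995), linear relations among such terms are governed by interpolation at multiple points. The relevant interpolation bound is Segre's, proved by Catalisano et al. (1993) for points in linearly general position and by Nagel and Trok (2020) for all points.

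That theory already implies our upper bound for $k=2$. For larger $k$ it does not, because Segre's bound would need the components of *both* mixtures to be well spread, and the competing mixture is arbitrary. Most of our proof deals with this difficulty. We use a pointwise form of Segre's bound, which we derive by the matroid method of Nagel and Trok.

## 3. Problem Setup

Let $(\Omega,\mathcal F)$ be a measurable space and write $[n]=\{1,\dots,n\}$. A *mixture of order $m$* is a measure $\mathscr P=\sum_{i=1}^m w_i\delta_{\mu_i}$. Here the $\mu_i$ are distinct probability measures on $\Omega$, and the $w_i$ are positive and sum to one.

Throughout, $0\le t<n$. A *group with $t$ outliers* is generated as follows.

1. Draw an index $i$ with probability $w_i$.
2. Draw a set $J\subset[n]$ with $|J|\le t$, together with values $(X_j)_{j\in J}$, from any joint law. This law may depend on $i$.
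3. Fill the other positions with fresh iid draws from $\mu_i$.

Only $(X_1,\dots,X_n)$ is observed. Let $V_{n,t}(\mathscr P)$ be the set of all laws that arise in this way. The only element of $V_{n,0}(\mathscr P)$ is $\sum_i w_i\mu_i^{\times n}$.

**Definition 1.** A mixture $\mathscr P$ of order $m$ is *$(n,t)$-identifiable* if $V_{n,t}(\mathscr P)\cap V_{n,t}(\mathscr P')=\emptyset$ for every mixture $\mathscr P'\ne\mathscr P$ of order at most $m$.

**Definition 2** (Vandermeulen and Saitenmacher, 2022). A family of $m\ge k$ vectors is *$k$-independent* if every $k$ of them are linearly independent.

Distinct probability measures are always $2$-independent.

We also consider a milder mechanism. Given $i$, draw labels $i_1,\dots,i_n\in[m]$ from any law under which at most $t$ of them differ from $i$. Then draw $X_j\sim\mu_{i_j}$ independently. We call these outliers *misfiled*, and write $V^{\mathrm{mis}}_{n,t}(\mathscr P)\subset V_{n,t}(\mathscr P)$ for the resulting set of laws.

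## 4. Results

Our main results are an upper bound on the group size and a matching lower bound.

**Theorem 3.** *Let $2\le k\le m$. On any measurable space, every mixture of order $m$ with $k$-independent components is $(n,t)$-identifiable if*
$$n\ge 4t+3\qquad\text{and}\qquad (k-1)\,n\ge 2m(t+1)-1. \tag{1}$$

**Theorem 4.** *Let $2\le k\le m$, and suppose $\mathcal F$ contains $k$ disjoint nonempty sets. If either inequality in (1) fails, then some mixture of order $m$ with $k$-independent components is not $(n,t)$-identifiable.*

The assumption on $\mathcal F$ is needed for $k$ independent measures to exist. Taking $k=2$ gives the threshold $2m(t+1)-1$ for arbitrary components. Taking $k=m$ gives $4t+3$ for linearly independent components.

The large threshold for arbitrary components persists when the outliers are only misfiled.

**Theorem 5.** *Let $m\ge2$ and $\mathcal F\ne\{\emptyset,\Omega\}$. Suppose that $t$ is even and $n\le 2m(t+1)-2$, or that $t$ is odd and $n\le 2m(t+1)-6$. Then there are distinct mixtures $\mathscr P,\mathscr P'$ of order $m$ with $V^{\mathrm{mis}}_{n,t}(\mathscr P)\cap V^{\mathrm{mis}}_{n,t}(\mathscr P')\ne\emptyset$.*

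Clean groups of size $2m$ distinguish a mixture of order $m$ from mixtures of every order (Vandermeulen and Scott, 2019). One outlier destroys this property, so the bound on the order in Definition 1 is essential.

**Proposition 6.** *Suppose some component $\mu$ of $\mathscr P$ satisfies $0<\mu(A)<1$ for some $A\in\mathcal F$. For every $n\ge2$ there is a finite mixture $\mathscr P'\neq\mathscr P$ with $\sum_i w_i\mu_i^{\times n}\in V_{n,1}(\mathscr P')$.*

The proof is in the appendix. As in the clean case, identifiability is monotone in the group size.

**Lemma 7.** *Let $t<n'<n$. If $V_{n,t}(\mathscr P)$ and $V_{n,t}(\mathscr P')$ intersect, then so do $V_{n',t}(\mathscr P)$ and $V_{n',t}(\mathscr P')$. The same holds for misfiled outliers.*

**Proof.** The first $n'$ observations of a group form a group of the same kind with at most $t$ outliers. ∎

## 5. Generalized Additive Decompositions

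This section translates the problem into one about polynomials and develops two tools for it. From now on
$$s=t+1.$$
A *form* is a real homogeneous polynomial, and $\operatorname{rk}A$ is the dimension of the span of $A$.

### 5.1 Overview of Generating Polynomials

Suppose $\Omega$ is finite, and take a variable $z_\omega$ for each $\omega\in\Omega$. We identify a measure $\mu$ with the linear form $\sum_\omega\mu(\{\omega\})z_\omega$. The *generating polynomial* of a group is $\mathbb E[z_{X_1}\cdots z_{X_n}]$. An exchangeable law is determined by its generating polynomial.

**Lemma 8.** *The generating polynomials of the laws in $V_{n,t}(\mathscr P)$ are exactly the polynomials*
$$\sum_{i=1}^m w_i\,\mu_i^{\,n-t}G_i, \tag{2}$$
*where each $G_i$ is a form of degree $t$ with nonnegative coefficients summing to one. Each is realized by an exchangeable law in $V_{n,t}(\mathscr P)$. If every $G_i$ is a convex combination of products of $t$ components of $\mathscr P$, this law lies in $V^{\mathrm{mis}}_{n,t}(\mathscr P)$.*

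**Proof.** By counting some clean observations as outliers, we may assume $|J|=t$. Then (2) holds with $G_i=\mathbb E[\prod_{j\in J}z_{X_j}\mid i]$.

Conversely, read $G_i$ as a law on multisets of $t$ points. Draw such a multiset, add $n-t$ draws from $\mu_i$, and shuffle. In the last case of the lemma, obtain the multiset by choosing one of the products at random and sampling once from each factor. ∎

Let $W$ be the space of linear forms. For $\ell\in W^*$, let $\partial_\ell$ be the directional derivative with $\partial_\ell x=\ell(x)$ for $x\in W$. These operators commute. For $a\ge1$,
$$\partial_\ell(x^aG)=x^{a-1}\big(a\,\ell(x)\,G+x\,\partial_\ell G\big). \tag{3}$$
We use two consequences. Let $G$ be a form of degree $t$.

- **(D1)** If at least $s$ of $\ell_1,\dots,\ell_j$ vanish at $x$, then $\partial_{\ell_1}\cdots\partial_{\ell_j}(x^aG)=0$. Indeed, those $s$ derivatives act only on $G$.
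- **(D2)** If $\ell(x)\ne0$, $a\ge1$ and $G\ne0$, then $\partial_\ell(x^aG)=x^{a-1}G'$ for a nonzero form $G'$ of degree $t$. To see that it is nonzero, write $x^aG=x^bG_0$ with $x\nmid G_0$ and apply (3).

### 5.2 Some Results on Linear Relations

Let $S\subset W$ be a finite set of nonzero, pairwise nonproportional linear forms.

**Definition 9.** The set $S$ *carries a relation of degree $n$* if
$$\sum_{x\in S}x^{n-t}G_x=0$$
for some forms $G_x$ of degree $t$, all nonzero. A set $A\subset S$ is *$n$-crowded* if $|A|\ge2$ and
$$s|A|\ge n(\operatorname{rk}A-1)+2 .$$

The first tool removes a subspace from a relation.

**Lemma 10.** *If $S$ carries a relation of degree $n\ge 2s$ and $H\subset W$ is a subspace, then $S\setminus H$ carries a relation of degree $n-s$.*

**Proof.** Choose $\ell$ vanishing on $H$ and at no element of $S\setminus H$. Apply $\partial_\ell^{\,s}$ and use (D1) and (D2). ∎

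The second tool rests on a combinatorial result of Nagel and Trok (2020). The appendix contains a proof.

**Lemma 11.** *Let $0\le u<n$. Let $E$ be a finite family of vectors, possibly with repetitions, such that $|A|\le n\operatorname{rk}A-u$ for every nonempty subfamily $A$.*

*(a) $E$ can be partitioned into $n$ linearly independent families, some possibly empty.*

*(b) Let $u\ge1$ and let $v$ be any nonzero vector of the ambient space. There is a linearly independent $I\subset E$ with $v\notin\operatorname{span}I$ such that $|A|\le(n-1)\operatorname{rk}A-(u-1)$ for every nonempty $A\subset E\setminus I$.*

**Lemma 12.** *If $S$ carries a relation of degree $n>t$, then every element of $S$ lies in an $n$-crowded subset of $S$.*

**Proof.** Fix $x\in S$, and let $\rho$ denote rank in $W/\mathbb Rx$. We first prove the following claim by induction on $u$.

> Let $0\le u<n$. Let $E$ be a finite family in $W$ with $|A|\le n\rho(A)-u$ for all nonempty $A\subset E$. Let $F=x^{n-u}G$, where $G$ is a nonzero form of degree $u$. Then there are a partition $E=I_1\cup\dots\cup I_n$ into independent families and functionals $\ell_j$ vanishing on $I_j$ such that $\partial_{\ell_1}\cdots\partial_{\ell_n}F\ne0$.

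Suppose $F$ is a scalar multiple of $x^n$, as it is when $u=0$. Apply Lemma 11(a) in $W/\mathbb Rx$. Each part is independent modulo $x$, so we can choose $\ell_j$ vanishing on $I_j$ with $\ell_j(x)=1$. These functionals work.

Otherwise $u\ge1$, and
$$N=\{\ell:\ \ell(x)=0,\ \partial_\ell F=0\}$$
is a proper subspace of $\{\ell:\ell(x)=0\}$. Hence some $v\in W\setminus\mathbb Rx$ is annihilated by every member of $N$. Apply Lemma 11(b) in $W/\mathbb Rx$ to obtain $I_1$. Choose $\ell_1$ vanishing on $I_1$ and at $x$, with $\ell_1(v)\ne0$. Then $\ell_1\notin N$, so
$$\partial_{\ell_1}F=x^{n-u}\partial_{\ell_1}G\ne0 .$$
The induction hypothesis applies to this form and to $E\setminus I_1$, with $(n-1,u-1)$ in place of $(n,u)$. This proves the claim.

Now suppose $x$ lies in no $n$-crowded set. Let $E$ contain $s$ copies of each element of $S\setminus\{x\}$. If a nonempty $A\subset E$ has underlying set $A'$, then $A'\cup\{x\}$ is not crowded, so $s(|A'|+1)\le n\rho(A)+1$. Thus $|A|\le n\rho(A)-t$.

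Apply the claim with $u=t$ and $F=x^{n-t}G_x$. The $s$ copies of any $y\ne x$ lie in different parts, so at least $s$ of the $\ell_j$ vanish at $y$. By (D1), the operator $\partial_{\ell_1}\cdots\partial_{\ell_n}$ kills every term of the relation other than $F$. It does not kill $F$, which is a contradiction. ∎

## 6. Proofs of Theorems

Theorem 3 follows from a uniqueness theorem for polynomials, in which positivity plays no role.

**Theorem 13.** *Let $2\le k\le m$ and assume (1). Let $P$ be a $k$-independent set of $m$ linear forms and let $Q$ be a set of at most $m$ nonzero linear forms. Assume that distinct elements of $P\cup Q$ are nonproportional. Suppose*
$$\sum_{x\in P}x^{n-t}G_x=\sum_{y\in Q}y^{n-t}G'_y,$$
*where all $G_x$ and $G'_y$ are nonzero forms of degree $t$. Then $P=Q$, and $G_x=G'_x$ for all $x\in P$.*

**Proof.** Put $r=k-1$. The hypotheses give
$$n\ge4s-1,\qquad nr\ge 2ms-1, \tag{4}$$
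and
$$|P\cap U|\le\dim U\quad\text{for every subspace $U$ with }\dim U\le r. \tag{5}$$

Set $G_x=0$ for $x\notin P$ and $G'_x=0$ for $x\notin Q$. Let $S=\{x\in P\cup Q:G_x\ne G'_x\}$. This set contains $P\setminus Q$ and carries a relation of degree $n$. We must show that $S$ is empty, so suppose it is not.

By Lemma 12 there is an $n$-crowded set $A_0\subset S$. Let $j_0\ge2$ be its rank. Since $s|A_0|\le2ms\le nr+1$, we have $j_0\le r$. Moreover,
$$s|A_0|\ge(4s-1)(j_0-1)+2=2sj_0+(2s-1)(j_0-2)+1,$$
so $|A_0|>2j_0$. By (5), $A_0$ contains more than $j_0$ elements of $Q$. Therefore
$$\text{some $y_0\in Q$ lies in the span of at most $r$ other elements of $Q$.} \tag{6}$$

**Step 1.** *If $n\ge(q+2)s-1$, then $Q$ cannot be covered by subspaces $H_1,\dots,H_q$ with $\dim H_i\le r$ and $\sum_i\dim H_i<m$.*

Suppose it can, and let $P'=P\setminus\bigcup_iH_i$. By (5), $P'$ is nonempty.

As long as $|P'|>\max\{r,\,2m-qr\}$, enlarge some $H_i$ of dimension less than $r$ by adjoining an element of $P'$, and update $P'$. Such an $H_i$ exists. Indeed, after $e$ enlargements we have $2m-qr<|P'|\le m-e$, so $\sum_i\dim H_i<m+e<qr$. By (5), an enlargement removes at most $r$ elements from $P'$, so $P'$ never becomes empty. We finish with
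$$1\le|P'|\le\max\{r,\,2m-qr\}.$$

Since $Q$ is covered, $S\setminus\bigcup_iH_i=P'$. Applying Lemma 10 $q$ times shows that $P'$ carries a relation of degree $n'=n-qs\ge2s-1$. By Lemma 12, it contains an $n'$-crowded set $A$, of some rank $j\ge2$.

If $j\le r$, then $|A|=j$ by (5). But
$$n'(j-1)+2-sj\ge(s-1)(j-2)+1>0,$$
so $A$ is not crowded. If $j>r$, then $|P'|>r$, and so
$$s|A|\le s(2m-qr)\le n'r+1 .$$
Again $A$ is not crowded. This proves Step 1.

**Step 2.** *We have $2r+2\le m<5r/2$, $\ r\ge5$, and $n>4s$.*

Let $q=\lceil(m-1)/r\rceil$. Split $Q\setminus\{y_0\}$ into $q$ blocks of size at most $r$, putting the elements given by (6) in the first block. The spans of the blocks cover $Q$ and have total dimension less than $m$. Step 1 therefore gives
$$n\le(q+2)s-2 .$$
By (4), $q\ge3$. On the other hand $m\ge(q-1)r+2$, so (4) gives $n>2(q-1)s$. Hence $2(q-1)<q+2$, and $q=3$.

It follows that $m\ge2r+2$ and $4s<n\le5s-2$. Then $2ms\le nr+1<5sr$, so $m<5r/2$. Finally, $4r+4\le2m<5r$ gives $r\ge5$.

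**Step 3.** *There is a subspace $H$ such that $P'=P\setminus H$ and $Q'=Q\setminus H$ satisfy*
$$|Q'|<m-r\le|P'|, \tag{7}$$
$$|Q'\cap U|<\tfrac32\dim U\quad\text{for every subspace $U$ with }1\le\dim U\le r. \tag{8}$$

Call a nonempty set $B\subset Q$ *thick* if $\operatorname{rk}B\le r$ and $|B|\ge\frac32\operatorname{rk}B$. Since $n>4s$, we have $|A_0|\ge4j_0-3$. By (5), $|A_0\cap Q|\ge3j_0-3\ge\frac32j_0$. So thick sets exist. Let $L$ be one of maximum cardinality.

We claim that no thick set $B$ is disjoint from $L$. Otherwise put $d=\operatorname{rk}L+\operatorname{rk}B$. Then $|L\cup B|\ge\frac32d$, and the maximality of $L$ forces $d>r$. The number of elements of $Q$ outside $L\cup B$ is at most
$$m-\tfrac32d<\tfrac52r-\tfrac32d<2r-d .$$
We can therefore distribute these elements between $\operatorname{span}L$ and $\operatorname{span}B$, enlarging each span to dimension at most $r$. The two subspaces cover $Q$ and have total dimension at most $2r<m$. This contradicts Step 1 with $q=2$.

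Step 1 with $q=1$ shows that $\operatorname{rk}Q>r$. So we can enlarge $\operatorname{span}L$, using elements of $Q$, to a subspace $H$ of dimension exactly $r$. Since $|L|>\operatorname{rk}L$, this subspace contains more than $r$ elements of $Q$. It contains at most $r$ elements of $P$. This gives (7). Every subset of $Q'$ is disjoint from $L$ and hence is not thick, which gives (8).

**Step 4.** *The contradiction.*

By Lemma 10, $S\setminus H$ carries a relation of degree $n'=n-s>3s$. Let $A\subset S\setminus H$ be $n'$-crowded, of rank $j$. By (4) and (7),
$$s|A|\le s(2m-r)\le n'r+1,$$
so $j\le r$. Crowding gives $|A|\ge3j-2$, while (5) and (8) give $|A|<\frac52j$. This leaves two possibilities:

- $j=2$, and $A$ consists of two elements of $P'\setminus Q'$ and two of $Q'\setminus P'$;
- $j=3$, and $A$ consists of three elements of $P'\setminus Q'$ and four of $Q'\setminus P'$.

In both cases the counts are the largest that (5) and (8) allow. Thus $A=(P'\cup Q')\cap\operatorname{span}A$.

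Let $A$ and $B$ be distinct $n'$-crowded subsets of $S\setminus H$, both maximal under inclusion. We claim that they share no element of $Q'$. Suppose they share $y$, and let $U=\operatorname{span}A\cap\operatorname{span}B$. Neither span contains the other, so $\dim U\in\{1,2\}$. Also $\operatorname{rk}(A\cup B)\le5\le r$.

- If $\dim U=1$, then $U=\mathbb Ry$ contains no element of $P$. So $A\cup B$ has $\operatorname{rk}A+\operatorname{rk}B$ elements of $P$ and has rank one less. This contradicts (5).
- If $\dim U=2$, then $A$ and $B$ have rank three and $A\cup B$ has rank four. By (8), $U$ contains at most two elements of $Q'$. So $A\cup B$ contains at least six, which contradicts (8).

By Lemma 12, the maximal crowded sets cover $P'\setminus Q'$. Summing over these sets,
$$|P'\setminus Q'|\le\sum_A|A\cap P'|\le\sum_A|A\cap Q'|\le|Q'\setminus P'|.$$
Hence $|P'|\le|Q'|$, contradicting (7). ∎

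**Proof of Theorem 3.** Suppose $V_{n,t}(\mathscr P)$ and $V_{n,t}(\mathscr P')$ intersect, where $\mathscr P'$ has order at most $m$.

The components of the two mixtures span a finite-dimensional space of signed measures. The functionals $\nu\mapsto\nu(A)$, $A\in\mathcal F$, separate the points of this space, so finitely many of them do. Replace each observation by its cell in the finite partition generated by these sets. The induced map on measures is linear and is injective on the span. It therefore preserves distinctness and $k$-independence. It also sends groups with $t$ outliers to groups with $t$ outliers. So we may assume that $\Omega$ is finite.

Lemma 8 now gives
$$\sum_i\mu_i^{\,n-t}(w_iG_i)=\sum_j(\mu_j')^{\,n-t}(w'_jG'_j).$$
Distinct probability measures are nonproportional, so Theorem 13 applies. After relabeling, $\mu_i=\mu_i'$ and $w_iG_i=w_i'G_i'$ for all $i$. Setting every variable equal to one gives $w_i=w_i'$. ∎

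For the lower bounds we use the fact that the residues of a rational function sum to zero when it is $O(\theta^{-2})$ at infinity. Residues of polynomial-valued functions are taken coefficientwise. The next lemma, proved in the appendix, controls their signs.

**Lemma 14.** *For each $p\ge1$ there are distinct reals $u_1,\dots,u_{2p}$ and reals $c_1,\dots,c_{2p}$, with $p$ of the $c_i$ positive and $p$ negative, for which the following holds. Let $\mu_\theta$ be a linear form depending polynomially on $\theta$. Let $K$ be a real rational function with no pole at $\theta_0\in\mathbb R$, and put $\theta_i=\theta_0+\varepsilon u_i$. Then for small $\varepsilon>0$,*
$$\operatorname*{Res}_{\theta=\theta_i}\ \frac{\mu_\theta^{\,n}K(\theta)}{\prod_{j=1}^{2p}(\theta-\theta_j)^s}=\varepsilon^{1-2ps}\,\mu_{\theta_i}^{\,n-t}\,G_{i,\varepsilon},$$
*where $G_{i,\varepsilon}$ is a form of degree $t$ that tends to $c_iK(\theta_0)\mu_{\theta_0}^{\,t}$ as $\varepsilon\to0$.*

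**Proof of Theorem 4.** Choose a point in each of $k$ disjoint nonempty measurable sets. Their Dirac measures are linearly independent, so it suffices to construct examples on $\Omega=\{0,\dots,r\}$, where $r=k-1$.

First suppose $nr\le2ms-2$. Let
$$\mu_\theta=\sum_{a=0}^r\binom ra\theta^a(1-\theta)^{r-a}z_a .$$
By the Vandermonde determinant, any $k$ of these binomial measures with distinct parameters in $(0,1)$ are independent.

Apply Lemma 14 with $p=m$, $K=1$ and $\theta_0=1/2$. The numerator has degree at most $2ms-2$ in $\theta$ and the denominator has degree $2ms$. Therefore
$$\sum_{i=1}^{2m}\mu_{\theta_i}^{\,n-t}G_{i,\varepsilon}=0 .$$
Every monomial of degree $t$ has a positive coefficient in $\mu_{1/2}^{\,t}$. So for small $\varepsilon$, all coefficients of $G_{i,\varepsilon}$ have the sign of $c_i$.

Move the $m$ negative terms to the other side. Divide both sides by their common value at $z_0=\dots=z_r=1$. Both sides now have the form (2), for two mixtures of order $m$ that have $k$-independent components and share none. By Lemma 8, these mixtures generate a common exchangeable law.

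Next suppose $n\le4t+2=4s-2$. The construction above with $m=2$ and $r=1$ gives distinct mixtures $\mathscr P_0,\mathscr P_0'$ of order two on $\{0,1\}$ that generate a common law. If $m=2$ we are done.

Otherwise choose $m-2$ further probability measures on the $k$ points, one at a time. Choose each outside the span of every set of at most $k-1$ earlier measures, counting the four original components among the earlier ones. Let $\mathscr R$ be the uniform mixture of the new measures. Then $\frac12(\mathscr P_0+\mathscr R)$ and $\frac12(\mathscr P'_0+\mathscr R)$ are distinct mixtures of order $m$ with $k$-independent components, and they generate a common law. ∎

**Proof of Theorem 5.** As before, we may take $\Omega=\{0,1\}$. Put $\mu_\theta=(1-\theta)z_0+\theta z_1$. Let $s'$ be the largest odd integer not exceeding $s$. By Lemma 7, it suffices to treat
$$n=4s'+(2m-4)s-2 .$$

We use four *outer nodes* $0,\frac13,\frac12,1$, each of multiplicity $s'$. We call $0$ and $\frac12$ partners, and likewise $\frac13$ and $1$. If $m>2$, we also use the $2m-4$ *inner nodes* $\frac25+\varepsilon u_i$ from Lemma 14 with $p=m-2$, each of multiplicity $s$. Take $\varepsilon$ small enough that the inner nodes lie in $(\frac13,\frac12)$.

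Write $s_c$ for the multiplicity of a node $c$. Since $\sum_cs_c=n+2$, the residues of
$$\mu_\theta^{\,n}\prod_c(\theta-c)^{-s_c}$$
sum to zero.

Let $a$ be an outer node with partner $b$, and substitute $\theta=(a+hb)/(1+h)$. All powers of $1+h$ cancel, including the one from $d\theta$. The residue at $a$ is therefore $\kappa_a$ times the coefficient of $h^{s'-1}$ in
$$(\mu_a+h\mu_b)^n\prod_{c\ne a,b}(1-\lambda_ch)^{-s_c}, \tag{9}$$
where
$$\lambda_c=\frac{b-c}{c-a},\qquad \kappa_a=(b-a)^{1-s'}\prod_{c\ne a}(a-c)^{-s_c}.$$

Every inner node lies between $a$ and $b$, so its $\lambda_c$ is positive. The other two outer nodes have opposite values of $\lambda_c$. These values are $\pm\frac12,\ \pm3,\ \pm2,\ \pm\frac13$ for $a=0,\frac13,\frac12,1$ respectively. The two nodes thus contribute a factor $(1-\lambda^2h^2)^{-s'}$.

Hence the product over $c$ in (9) has nonnegative Taylor coefficients and constant term one. Since $s'-1\le t$, the residue at $a$ equals $\kappa_a\mu_a^{\,n-t}$ times a nonzero nonnegative combination of the forms $\mu_a^{\,t-j}\mu_b^{\,j}$. Because $s'$ is odd and the number of inner nodes is even, $\kappa_a$ is negative for $a\in\{0,\frac12\}$ and positive for $a\in\{\frac13,1\}$.

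For the inner nodes, apply Lemma 14 with $K$ the product of the four outer factors. The form $\mu_{2/5}^{\,t}$ has strictly positive coordinates in each of the bases
$$\big(\mu_0^{\,t-j}\mu_{1/2}^{\,j}\big)_{j=0}^t\qquad\text{and}\qquad\big(\mu_{1/3}^{\,t-j}\mu_1^{\,j}\big)_{j=0}^t .$$
For small $\varepsilon$, then, $m-2$ of the forms $G_{i,\varepsilon}$ have negative coordinates in both bases. The other $m-2$ have positive coordinates in both.

Separate the negative residues from the positive ones and normalize as before. One mixture consists of $\mu_0$, $\mu_{1/2}$ and $m-2$ inner components, and all its outliers are drawn from $\mu_0$ and $\mu_{1/2}$. The other consists of $\mu_{1/3}$, $\mu_1$ and the remaining inner components, and all its outliers are drawn from $\mu_{1/3}$ and $\mu_1$. The last part of Lemma 8 completes the proof. ∎

### 6.1 Discussion of the Proof of Theorem 4

The clean counterexample of Vandermeulen and Scott (2015) amounts to a divided difference of $\theta\mapsto\mu_\theta^{\times n}$ at $2m$ simple nodes. With $t$ outliers, a component can also imitate small multiples of the first $t$ derivatives of this map. Every node then counts $t+1$ times, which explains why $m$ and $t+1$ multiply.

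The two inequalities in (1) correspond to two such obstructions. One uses all the components, placed on a curve of degree $k-1$. The other uses only two components of each mixture, placed on a line. The second is redundant when $t=0$. In general it places a floor of $4t+3$ on the group size, however independent the components are.

Our model does not let the outliers depend on the clean observations. Without this restriction no group size suffices, even for $m=t=1$. Let $F_{n,\theta}$ be the binomial distribution function, with $0<\theta<1$. The inequalities
$$F_{n-1,\theta'}(j-1)<F_{n,\theta}(j)<F_{n-1,\theta'}(j),\qquad 0\le j<n,$$
hold for $\theta'=\theta$ and hence for all nearby $\theta'$. Under the quantile coupling, the count from $n$ flips of $\mu_\theta$ exceeds the count from $n-1$ flips of $\mu_{\theta'}$ by zero or one. So one adaptively chosen bit, followed by a shuffle, turns $n-1$ flips of $\mu_{\theta'}$ into $n$ flips of $\mu_\theta$.

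## 7. Conclusion

A nonparametric mixture can be identified exactly even when every group contains outliers of unknown distribution. Condition (1) is necessary and sufficient for this to hold for all mixtures of $m$ components that are $k$-independent. As the groups grow, the tolerable fraction of outliers tends to $\min\{\frac14,\frac{k-1}{2m}\}$. For misfiled observations and arbitrary components, we have found the exact threshold when $t$ is even. When $t$ is odd, our bounds on that threshold differ by four.

## Appendix A. Additional Proofs

**Proof of Lemma 11.** The argument follows Nagel and Trok (2020) and uses two standard theorems.

- *Matroid partition* (Edmonds and Fulkerson, 1965). Let $\rho_1,\dots,\rho_q$ be rank functions of matroids on $E$. Then $E$ can be partitioned into $q$ sets, the $i$th independent in the $i$th matroid, if and only if $|B|\le\sum_i\rho_i(B)$ for all $B\subset E$.
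- *Induced matroids* (Edmonds, 1970; see Frank, 2011, Chapter 13). Let $f$ be an integer-valued, nondecreasing, submodular set function that is positive on nonempty sets. The sets whose nonempty subsets $A$ all satisfy $|A|\le f(A)$ are the independent sets of a matroid. Its rank function is
$$\rho_f(B)=\min\Big\{|B_0|+\sum_{i=1}^qf(B_i)\Big\}.$$
The minimum is over partitions $B=B_0\cup B_1\cup\dots\cup B_q$ with $q\ge0$ and $B_1,\dots,B_q$ nonempty.

Part (a) is the first theorem applied to $n$ copies of the linear matroid.

For (b), let $f(A)=(n-1)\operatorname{rk}A-(u-1)$. The hypothesis excludes zero vectors from $E$, so the second theorem applies. We claim that for every nonempty $B\subset E$,
$$|B|-\rho_f(B)\le\operatorname{rk}B-1. \tag{10}$$

Take a minimizing partition. If $q=0$, the left side is zero and (10) holds. Otherwise, comparison with the partition that merges $B_1,\dots,B_q$ gives $\sum_{i\ge1} f(B_i)\le f(B)$. Since $u-1\le n-1$, it follows that
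$$\sum_{i=1}^q\operatorname{rk}B_i\le\operatorname{rk}B+q-1 .$$
The hypothesis on $E$ gives $|B_i|-f(B_i)\le\operatorname{rk}B_i-1$. Summing over $i\ge1$ proves (10).

The rank of $B$ modulo $v$ is at least $\operatorname{rk}B-1$. By (10) and the partition theorem, $E$ splits into a family $I$ that is independent modulo $v$ and a family that is independent in the matroid induced by $f$. This is the assertion. ∎

**Proof of Lemma 14.** Let the $u_i$ be the numbers $a\pm\eta$ for $a\in[p]$, where $\eta>0$ is small. Let $c_i$ be the residue at $u_i$ of $R(u)=\prod_j(u-u_j)^{-s}$. The substitution $u=a+\eta v$ shows that, as $\eta\to0$,
$$\eta^{2s-1}\operatorname*{Res}_{u=a\pm\eta}R\ \longrightarrow\ \prod_{b\in[p]\setminus\{a\}}(a-b)^{-2s}\cdot\operatorname*{Res}_{v=\pm1}(v^2-1)^{-s}.$$
The last residue is $\pm\binom{-s}{s-1}2^{1-2s}$, which is nonzero. So for small $\eta$, each pair of nodes has one positive and one negative residue. Fix such an $\eta$.

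Write the principal part of $R$ at $u_i$ as $\sum_{j=0}^tc_{ij}(u-u_i)^{-j-1}$, so that $c_{i0}=c_i$. After the substitution $\theta=\theta_0+\varepsilon u$, the residue in the lemma equals
$$\varepsilon^{1-2ps}\sum_{j=0}^t\frac{c_{ij}\,\varepsilon^j}{j!}\,\frac{d^j}{d\theta^j}\big(\mu_\theta^{\,n}K(\theta)\big)\Big|_{\theta=\theta_i}.$$
For $j\le t$, the product rule writes the $j$th derivative as $\mu_\theta^{\,n-t}$ times a form of degree $t$ whose coefficients are continuous near $\theta_0$. After factoring out $\mu_{\theta_i}^{\,n-t}$, only the term $j=0$ of the sum survives as $\varepsilon\to0$. Its limit is $c_iK(\theta_0)\mu_{\theta_0}^{\,t}$. ∎

**Proof of Proposition 6.** On polynomials $f$ of degree at most $n$, the functional $f(0)-\frac1n\sum_{j=1}^nf(j)$ vanishes on constants. It is therefore a linear function of $f'$, which is determined by its values at $1,\dots,n$. So there are reals $b_j$ with
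$$f(0)=\frac1n\sum_{j=1}^n\big(f(j)+b_jf'(j)\big). \tag{11}$$

Let $\sigma=\mu(\cdot\mid A)-\mu(\cdot\mid A^c)$. For small $\varepsilon>0$, the measures
$$\nu_j=\mu+\varepsilon j\sigma,\qquad\gamma_j=\nu_j+n\varepsilon b_j\sigma$$
are probability measures, and $\nu_j\ne\mu$.

Apply (11) to the measure-valued polynomial $f(u)=(\mu+\varepsilon u\sigma)^{\times n}$. By the product rule, $f(j)+b_jf'(j)$ is the law of $n-1$ draws from $\nu_j$ together with one draw from $\gamma_j$ in a uniformly random position. Thus $\mu^{\times n}\in V_{n,1}\big(\frac1n\sum_j\delta_{\nu_j}\big)$. Replacing $\delta_\mu$ by $\frac1n\sum_j\delta_{\nu_j}$ in $\mathscr P$ gives the required $\mathscr P'$. ∎
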